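\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\Q{\mathbb Q}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathbb F}
\def\T{\mathbb T}
\def\cala{{\cal A}}
\def\cale{{\cal E}}
\def\calf{{\cal F}}
\def\calh{{\cal H}}
\def\cals{{\cal S}}
\def\calv{{\cal V}}
\def\eps{\varepsilon}
\def\esssup{\mathop{\rm ess\,sup}}

\title{Limits of non-Markovian optimal stopping problems\\
and BSDEs with a single jump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all limits of finite horizon optimal stopping problems in a Brownian filtration, for rewards that are uniformly bounded above but need not converge in any sense. A problem is identified with the maps from terminal rewards to conditional values, and limits are taken in $L^1$, outside a countable set of times. The limits are exactly the problems of controlling the intensity of a one-jump point process, with a concave reward rate and a possibly singular clock. They are also characterized by four axioms. Convergence for constant terminal rewards implies convergence for all terminal rewards. For continuous obstacles it also implies convergence of the reflected backward stochastic differential equations (BSDEs) with any Lipschitz driver, and the limit equation contains an additional term that does not depend on the driver. A convergent subsequence always exists when the rewards depend arbitrarily on time and on the state of a Lipschitz diffusion with transition densities, and equicontinuously on the Brownian path.
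\end{abstract}

\noindent{\bf MSC Classification (2020):} 60G40, 60H10, 93E20, 35B27.

\section{Introduction}

Fix a horizon $T>0$ and an $m$-dimensional Brownian motion $W$ with augmented filtration $\F=(\calf_t)$. In this filtration martingales are continuous and optional processes are predictable. We write $\E_s=\E[\,\cdot\,|\calf_s]$ and $L^p_t=L^p(\Omega,\calf_t,\P)$. Three spaces of processes on $[0,T]$ will be used.
\begin{enumerate}
\item $\calh^2$ consists of the predictable processes, scalar or $\R^m$-valued, with $\E\int_0^T|Z_s|^2ds<\infty$.
\item $\cals^2$ consists of the adapted c\`adl\`ag processes with $\E\sup_t|Y_t|^2<\infty$, and $\cals^2_c$ of the continuous ones.
\item $\cala^2$ consists of the nondecreasing elements of $\cals^2$ that start from $0$.
\end{enumerate}
A \emph{reward} is an optional process $h$ with values in $[-\infty,1]$. It defines the operators
\begin{equation}\label{R}
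R^h_{s,t}\xi=\esssup_{\tau\ge s}\E_s\big[h_\tau1_{\tau<t}+\xi1_{\tau\ge t}\big],
\qquad s<t,\quad \xi\in L^1_t,
\end{equation}
where $\tau$ ranges over stopping times. If $h\in\cals^2_c$ and $h_T\le\xi\in L^2_T$, then $R^h_{\cdot,T}\xi$ solves a reflected BSDE \cite{EKPPQ}. Fuhrman, Pham and Zeni \cite{FPZ} showed that it is also the value of a randomized problem, in which one controls the intensity of a single jump and receives $h$ at the jump time. They represented this value by a BSDE with a sign constraint. There, as elsewhere in the randomization method \cite{KMPZ,KP}, the intensity is an auxiliary device for solving a given problem.

This paper proves a converse: the control of a single jump is the general form that optimal stopping takes in the limit. The point is that the class \eqref{R} is not closed. With $\{x\}$ denoting the fractional part, consider
\begin{equation}\label{ex}
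h^n_t=1-n\{n^2W^1_t\}\quad\text{if $nt$ is a positive integer},\qquad
h^n_t=-\infty\quad\text{otherwise}.
\end{equation}
Good rewards become rarer as exercise dates become more frequent. We shall see that, for bounded $\xi$, the values converge to the solution of
\begin{equation}\label{exlimit}
Y_t+\int_t^TZ_s\,dW_s=\xi+\frac12\int_t^T\big((1-Y_s)^+\big)^2ds.
\end{equation}
This is not a stopping problem in $\F$. Indeed, two constants $\xi<\xi'<1$ give strictly ordered and strictly decreasing solutions, whereas a Snell envelope that stays away from its reward is a martingale.

We describe everything that can happen. The limits of the operators \eqref{R} are obtained from the randomized problem of \cite{FPZ} by two changes: the linear reward rate $\nu h_t$ becomes a concave function of the intensity $\nu$, and $dt$ becomes a predictable random measure. Every problem of this form occurs as a limit. The limit can be identified from constant terminal rewards alone, and it then governs all reflected BSDEs with the given continuous obstacles and a Lipschitz driver. For rewards driven by a diffusion with transition densities we also prove a compactness theorem.

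Stability theorems for optimal stopping, such as \cite{LP,CT}, give conditions under which the limit is the stopping problem for a limiting reward. Here no limiting reward need exist. The appearance of an additional term under oscillating obstacles is known from the calculus of variations \cite{CM}. Dal Maso and Longo \cite{DL} and Attouch and Picard \cite{AP} found the general form of the limit for elliptic variational inequalities, and Baxter, Dal Maso and Mosco \cite{BDM} related the linear case to randomized stopping times. These works are the closest to ours and suggested the question. They concern time-independent problems and rest on an energy functional, which is not available here. Non-variational methods have been applied to periodic obstacles \cite{CL}. In probability, \cite{KR,FR} obtain Poisson stopping problems as limits, assuming that the point process of rewards converges and restricting its dependence structure; \eqref{ex} is an example of that kind. Bounded or penalized intensities have been used to approximate a given stopping problem \cite{Liang,CFL}. Finally, the axiomatic representation theorems of \cite{CHMP,DPR} concern operators that commute with the addition of constants, which \eqref{R} does not; see \cite{ER} for BSDEs that generate operators without this property.

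Our method is to compare solutions with one another. The drift of a value process is a convex nonincreasing function of its level, and this ordering survives in the limit, where it determines the reward rate. The passage from constants to general data is in the spirit of Kruzhkov's argument for conservation laws \cite{Kr}.

\section{Statement of the main results}

We call $(A,c)$ an \emph{admissible pair} if the following conditions hold.
\begin{itemize}
\item The clock $A$ is predictable, nondecreasing and c\`adl\`ag, with $A_0=0$ and $\E A_T<\infty$.
\item The reward rate $c_t(\nu)\in[-\infty,\infty)$, $\nu\ge0$, is jointly measurable and predictable in $(\omega,t)$. It is concave in $\nu$, with $c_t(0)=0$ and $c_t(\nu)\le\nu$.
\end{itemize}
Let $\calv$ be the set of bounded predictable $\nu\ge0$ with $\nu\Delta A\le1$. For $\nu\in\calv$ let $G^\nu_{s,u}$, $u\ge s$, solve $G^\nu_{s,u}=1-\int_{(s,u]}G^\nu_{s,r-}\nu_r\,dA_r$. The randomized problem has the value
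\begin{equation}\label{J}
J_{s,t}\xi=\esssup_{\nu\in\calv}\E_s\Big[\int_{(s,t]}G^\nu_{s,u-}\,c_u(\nu_u)\,dA_u+G^\nu_{s,t}\,\xi\Big].
\end{equation}
To interpret it, construct on an enlarged space a time $\eta>s$ with $\P(\eta>u\,|\,\calf_T)=G^\nu_{s,u}$. This jump has intensity $\nu$ with respect to $dA$. The controller receives $c_\eta(\nu_\eta)/\nu_\eta$ if $\eta\le t$, and $\xi$ otherwise.

The associated BSDE, for $\xi\in L^2_T$ and a running reward $f\in\calh^2$, is
\begin{equation}\label{BSDE}
Y_t+\int_t^TZ_s\,dW_s=\xi+\int_t^Tf_s\,ds+\int_{(t,T]}g_s(Y_s)\,dA_s+K_T-K_t,
\end{equation}
where
$$
g_s(y)=\sup\{c_s(\nu)-\nu y:\ \nu\ge0,\ \nu\Delta A_s\le1\}\in[0,\infty].
$$
A solution is a triple $(Y,Z,K)\in\cals^2\times\calh^2\times\cala^2$ satisfying \eqref{BSDE}. In particular it obeys the constraint $g(Y)<\infty$, $dA\,d\P$-a.e. It is minimal if its first component lies below that of every solution. Lemma \ref{basic} shows that a minimal solution exists, and that $Y=J_{\cdot,T}\xi$ when $f=0$. For $A_t=t$ and $c_t(\nu)=\nu h_t$ we recover the randomized problem of \cite{FPZ}, and the constraint becomes their sign constraint on $h-Y$.

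A set $\T\subset[0,T]$ is \emph{full} if it contains $T$ and has countable complement. An \emph{evaluation} on $\T$ is a family of maps $\cale_{s,t}:L^1_t\to L^1_s$, indexed by $s<t$ in $\T$, such that
\begin{itemize}
\item[(E1)] $\cale_{s,u}\cale_{u,t}=\cale_{s,t}$ for $s<u<t$;
\item[(E2)] $\cale_{s,t}\xi-\cale_{s,t}\xi'\le\E_s(\xi-\xi')^+$;
\item[(E3)] $\cale_{s,t}$ is convex;
\item[(E4)] $\cale_{s,t}\xi\ge\E_s\xi$ and $\cale_{s,t}1=1$.
\end{itemize}
We let $\cale_{t,t}$ be the identity. Each $R^h$ is an evaluation on $[0,T]$, (E1) being the dynamic programming principle. We write $\cale^n\to\cale$ on $\T$ if $\cale^n_{s,t}\xi\to\cale_{s,t}\xi$ in $L^1$ for all $s<t$ in $\T$ and all $\xi\in L^1_t$.

The first theorem identifies the closure of the class of stopping problems.

\begin{Theorem}\label{closure}
Let maps $\cale_{s,t}:L^1_t\to L^1_s$ be given for $s<t$ in a full set. The following statements are equivalent, each being required on some full set.
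\begin{enumerate}
\item[(i)] $R^{h^n}\to\cale$ for a sequence of rewards $h^n$.
\item[(ii)] $R^{h^n}\to\cale$ for a sequence of rewards, each bounded and continuous.
\item[(iii)] $\cale$ is an evaluation.
\item[(iv)] $\cale=J$ for an admissible pair $(A,c)$.
\end{enumerate}
\end{Theorem}

The pair $(A,c)$ is not unique. Every admissible pair is allowed in (iv), so the clock may be a local time or may jump at a hitting time. The second theorem reduces convergence to a test on constants.

\begin{Theorem}\label{criterion}
Let $h^n$ be rewards and let $D\subset[0,T]$ be a countable dense set containing $T$. Suppose that $R^{h^n}_{s,t}q$ converges in probability for all $q\in\Q$ and all $s<t$ in $D$. Then there is an admissible pair $(A,c)$ such that $R^{h^n}\to J$ on a full set. This convergence holds for any admissible pair for which $J_{s,t}q$ equals the assumed limits.
\end{Theorem}

In example \eqref{ex}, the conditional density of $\{n^2W^1_{k/n}\}$ given $\calf_{(k-1)/n}$ is $1+O(n^{-2})$. For $s>0$, a single date changes $R^{h^n}_{s,t}q$ by $O(1/n)$ in $L^1$. Up to a vanishing error, $R^{h^n}_{s,t}q$ is therefore the Euler scheme for $y'=-\frac12((1-y)^+)^2$, $y(t)=q$. The solution of this equation is $J_{s,t}q$ for $A_t=t$ and $c(\nu)=\nu-\nu^2/2$. This gives \eqref{exlimit}.

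The next result shows that the same term $g\,dA$ appears for every driver. Let $F_t(y,z)$ be predictable and uniformly Lipschitz in $(y,z)$, with $F(0,0)\in\calh^2$.

\begin{Theorem}\label{drivers}
Suppose that $R^{h^n}\to J$ on a full set $\T$, where the rewards $h^n$ belong to $\cals^2_c$. Let $\xi\in L^2_T$ satisfy $\xi\ge h^n_T$ for all $n$, and let $(Y^n,Z^n,K^n)\in\cals^2_c\times\calh^2\times\cala^2$ solve
$$
Y^n_t+\int_t^TZ^n_s\,dW_s=\xi+\int_t^TF_s(Y^n_s,Z^n_s)\,ds+K^n_T-K^n_t,
$$
with $Y^n\ge h^n$ and $\int_0^T(Y^n_s-h^n_s)\,dK^n_s=0$. There is a unique $(Y,Z)\in\cals^2\times\calh^2$ that forms the first two components of the minimal solution of \eqref{BSDE} with $f=F(Y,Z)$. Moreover $Y^n_s\to Y_s$ in $L^1$ for every $s\in\T$, and $Z^n\to Z$ in $L^p(dt\,d\P)$ for $1\le p<2$.
\end{Theorem}

We turn to compactness. Let $X$ solve $dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t$ in $\R^d$, with deterministic initial value and measurable coefficients that are Lipschitz and of linear growth in $x$, uniformly in $t$. Assume that its transition probabilities $P_{s,t}(x,\cdot)$, $s<t$, are absolutely continuous with respect to Lebesgue measure. The matrix $\sigma$ may be degenerate.

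\begin{Theorem}\label{compact}
Let $h^n_t=H^n(t,X_t,W_{\cdot\wedge t})$, where the $H^n$ are Borel functions on $[0,T]\times\R^d\times C([0,T];\R^m)$ with values in $[-\infty,1]$. Suppose that
$$
H^n(t,x,w)\le H^n(t,x,w')+\varpi(\|w-w'\|_\infty)
$$
for a modulus of continuity $\varpi$ independent of $n$. Then there are a subsequence and an admissible pair such that $R^{h^n}\to J$ on a full set.
\end{Theorem}

Together with Theorem \ref{drivers}, this gives a homogenization theorem for parabolic obstacle problems with no periodicity or other structure.

\begin{Corollary}
Let $X$ be as above, and let $H^n(t,x)\le1$ be any sequence of bounded continuous functions. There are a subsequence and a single admissible pair for which the conclusion of Theorem \ref{drivers} holds with $h^n_t=H^n(t,X_t)$, simultaneously for all $F$ and $\xi$ allowed there.
\end{Corollary}

Some hypothesis is needed in Theorem \ref{compact}. If $h^n_t$ is the indicator of $\{\sin(nW^1_{T/2})>0\}$ for $t\ge T/2$, no subsequence converges. The bound $h\le1$ is a normalization: in Theorem \ref{closure}, rewards dominated by a fixed martingale reduce to this case by subtracting the martingale.

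The full sets above may omit the time $0$, because rewards can concentrate there. If $0\in D$ in Theorem \ref{criterion}, convergence also holds at $s=0$, provided $A$ may have an atom at $0$ and $(0,t]$ is replaced by $[0,t]$ in \eqref{J}. To see this, extend time to $[-1,T]$, with $\calf_u=\calf_0$ and $h^n_u=-\infty$ for $u<0$. The proof of Theorem \ref{criterion} uses only the continuity of martingales, so it still applies.

\section{Proofs}

We use standard results of stochastic calculus from \cite{DM,Pr}. By (E2), an evaluation is monotone and contracts $L^1$. It is also local: if $\xi=\xi'$ on $B\in\calf_s$, then $\cale_{s,t}\xi=\cale_{s,t}\xi'$ on $B$. By (E2) and (E4),
$$
\E_s\xi\le\cale_{s,t}\xi\le\E_s(\xi\vee1),
$$
and by (E1) and (E4), $\cale_{\cdot,t}\xi$ is a supermartingale.

Let $\nu\in\calv$ and $G_u=G^\nu_{s,u}$. If $dY=dM-dB$, with $M$ a square integrable martingale and $B$ of square integrable variation, integration by parts gives
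\begin{equation}\label{parts}
Y_s=\E_s\Big[\int_{(s,t]}G_{u-}\,(dB_u+\nu_uY_u\,dA_u)+G_tY_t\Big].
\end{equation}

\begin{Lemma}\label{basic}
Let $(A,c)$ be admissible. Then $J$ is an evaluation on $[0,T]$, and each $J_{\cdot,t}\xi$ has a c\`adl\`ag version. Equation \eqref{BSDE} has a minimal solution, given by
\begin{equation}\label{Jf}
Y_s=\esssup_{\nu\in\calv}\E_s\Big[\int_{(s,T]}G^\nu_{s,u-}\big(f_u\,du+c_u(\nu_u)\,dA_u\big)+G^\nu_{s,T}\,\xi\Big].
\end{equation}
\end{Lemma}

\noindent{\bf Proof.}
Let $J^\nu_{s,t}\xi$ be the conditional expectation in \eqref{J}. Since $c(\nu)\le\nu$, the integral in \eqref{J} is at most $1-G^\nu_{s,t}$. Also $J^0_{s,t}\xi=\E_s\xi$. This gives (E2)--(E4). Controls can be concatenated at time $u$ and pasted along sets of $\calf_u$. Hence the family $(J^\nu_{u,t}\xi)_\nu$ is directed upwards, and (E1) follows from $J^\nu_{s,t}=J^\nu_{s,u}J^\nu_{u,t}$ by monotone convergence. Next,
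$$
J^\nu_{s,t}\xi\le\E_s\big[1-G^\nu_{s,u}+G^\nu_{s,u}J_{u,t}\xi\big],
$$
and $G^\nu_{s,u}\to1$ as $u\downarrow s$. So the uniformly integrable supermartingale $J_{\cdot,t}\xi$ has a right-continuous mean, and therefore a c\`adl\`ag version.

The same arguments show that \eqref{Jf} satisfies dynamic programming and that $Y+\int f\,du$ is a supermartingale in $\cals^2$. Write $dY=Z\,dW-f\,du-dC$, with $Z\in\calh^2$ and $C\in\cala^2$. Take $\nu\in\calv$ with $\nu\Delta A<1$ and $c(\nu)$ bounded. By dynamic programming and \eqref{parts}, the predictable finite variation process
$$
\int G^\nu_{0,u-}\big(dC_u-(c_u(\nu_u)-\nu_uY_u)\,dA_u\big)
$$
is a submartingale, hence nondecreasing. As $G^\nu>0$, we get $dC\ge(c(\nu)-\nu Y)\,dA$. Apply this to $\nu=r1_{\{r\Delta A<1,\ c(r)\ge-k\}}$ for all positive rationals $r$ and integers $k$. By concavity of $c$ we obtain $dC\ge g(Y)\,dA$, so $Y$ is a solution. For any other solution $Y'$, formula \eqref{parts} and the inequality $g(Y')+\nu Y'\ge c(\nu)$ give $Y'\ge Y$. \qed

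\medskip
The next lemma passes from a dense set of times to a full one.

\begin{Lemma}\label{times}
Let $\cale^n$ be evaluations on a common full set, and let $D$ be a countable dense subset of it containing $T$. Suppose that $e^q_n(s,t)=\E[\cale^n_{s,t}q]$ converges for all $q\in\Q$ and all $s<t$ in $D$. There is a full set $\T$ such that, for $q\in\Q$ and $s<t$ in $\T$:
\begin{enumerate}
\item[(a)] $e^q_n(s,t)$ converges, and the limit is continuous on $\T$ in $s$, and in $t$ when $t<T$;
\item[(b)] for each $\eps>0$ there are $s',t'\in D$ with $s<s'<t'\le t$ and
$$
\limsup_n\E\big|\cale^n_{s,t}q-\E_s\cale^n_{s',t'}q\big|\le\eps.
$$
\end{enumerate}
In particular, if the variables $\cale^n_{s,t}q$ converge in $L^1$ for $s<t$ in $D$, they do so for $s<t$ in $\T$.
\end{Lemma}

\noindent{\bf Proof.}
We drop $q$ from the notation and write $e=\lim e_n$. By (E1) and (E4), $\cale^n_{s,t}q$ is nondecreasing in $t$ and a supermartingale in $s$. By (E2), $e_n(s,t_2)-e_n(s,t_1)$ is nondecreasing in $s\le t_1\le t_2$. Let $s_1\le s\le s_2<r<t_1\le t\le t_2$. The variable $\cale^n_{s,t}q-\E_s\cale^n_{s_2,t_1}q$ is nonnegative, and its mean is at most
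$$
e_n(s_1,t_2)-e_n(s_2,t_1)\le[e_n(s_1,r)-e_n(s_2,r)]+[e_n(r,t_2)-e_n(r,t_1)].
$$
Remove from the given full set the time $0$ and all points of $(0,T)$ at which one of the monotone functions $e(\cdot,r)$, $e(r,\cdot)$ jumps, for $r\in D$ and $q\in\Q$. Let $\T$ be the remaining set. For $s<t$ in $\T$, fix $r\in D\cap(s,t)$. The limit of the right-hand side can be made arbitrarily small with $s_1<s<s_2$ and $t_1<t<t_2$ in $D$, or with $t_1=t_2=T$ if $t=T$. This proves (a) and (b). The last assertion follows from (b) and Cauchy's criterion. \qed

\medskip
We now construct the clock and the reward rate.

\begin{Lemma}\label{construction}
In the setting of Lemma \ref{times}, suppose that $\cale^n_{s,t}q$ converges in $L^1$ for all $q\in\Q$ and $s<t$ in $D$. There is an admissible pair such that $\cale^n_{s,t}q\to J_{s,t}q$ in $L^1$ for all $q\in\Q$ and $s<t$ in $\T$.
\end{Lemma}

\noindent{\bf Proof.}
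\emph{Step 1: definition of $(A,c)$.}
Let $Y^{q,t}_s=\lim_n\cale^n_{s,t}q$ for $s\le t$ in $\T$. By Lemma \ref{times}(a), the bounded supermartingale $Y^{q,t}$ extends to a c\`adl\`ag supermartingale on $[0,t]$. Choose a countable dense set $D'\subset\T$ containing $T$. Enumerate $\Q\times D'$ as $(q_i,t_i)_{i\ge1}$, with $(q_1,t_1)=(1,T)$.

Let $Y^i=Y^{q_i,t_i}$ have Doob--Meyer decomposition $M^i-C^i$, where $C^i$ is kept constant after $t_i$. The martingale $M^i$ is continuous, so $Y^i$ is predictable. Put
$$
\Gamma_i=2^i(1+\E C^i_T),\qquad A=\sum_iC^i/\Gamma_i.
$$
Then $dC^i=\gamma^i\,dA$ with $\gamma^i$ predictable and $0\le\gamma^i\le\Gamma_i$. Since $Y^1=1$, we take $\gamma^1=0$. Define
\begin{equation}\label{defc}
c_u(\nu)=\inf\{\gamma^j_u+\nu Y^j_u:\ t_j\ge u\}.
\end{equation}
This function is concave in $\nu$, with $c(0)=0$ and $c(\nu)\le\nu$. So $(A,c)$ is admissible.

\emph{Step 2: the drifts are ordered.}
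Fix $i$ and a finite convex combination $P=\sum\lambda_jY^j$ with rational weights. Put $\gamma^P=\sum\lambda_j\gamma^j$ and $S=Y^i-P$, and work up to the smallest of the horizons involved. Let $S^n$ be the corresponding process built from $\cale^n$. By (E1), (E3) and (E2), we have $S^n_s\le\E_s(S^n_u)^+$ for $s<u$ in $\T$. Passing to the limit and using right-continuity, we see that $S^+$ is a submartingale.

By the Meyer--It\^o formula, $S^+$ is the sum of a continuous martingale and a predictable process of finite variation. The latter must be nondecreasing. Its jumps are $S^+-(S_-)^+$, and its continuous part is
$$
1_{S_->0}\,(\gamma^P-\gamma^i)\,dA^c+\tfrac12\,dL,
$$
where the local time $L$ is carried by $\{S_-=S=0\}$. Hence $\gamma^i\le\gamma^P$ holds $dA^c$-a.e. on $\{S>0\}$. At the jumps we have $S+(\gamma^i-\gamma^P)\Delta A=S_-\le S^+$. Consequently, $dA\,d\P$-a.e.,
\begin{equation}\label{order}
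\gamma^i\le\gamma^P\ \text{ on }\{P<Y^i\},\qquad
(\gamma^i-\gamma^P)\Delta A\le(P-Y^i)^+.
\end{equation}
There are countably many choices of $i$ and $P$, so one null set serves for all.

\emph{Step 3: a nearly optimal intensity.}
Fix $i$ and $\eps>0$. Put $\bar\nu=\min(\Gamma_i/\eps,1/\Delta A)$ and
$$
\alpha_j=\gamma^j-\gamma^i,\qquad \beta_j=Y^j-Y^i+\eps.
$$
Fix $(\omega,u)$ outside the null set, with $u\le t_i$, and consider the indices $j$ with $t_j\ge u$. For every rational convex combination of them,
$$
\max_{0\le\nu\le\bar\nu}\sum_j\lambda_j(\alpha_j+\nu\beta_j)
=\gamma^P-\gamma^i+\bar\nu\,(P-Y^i+\eps)^+\ge0.
$$
Indeed, if $P<Y^i$ this is the first part of \eqref{order}. If $P\ge Y^i$, it follows from $\gamma^i\le\Gamma_i$ when $\bar\nu=\Gamma_i/\eps$, and from the second part of \eqref{order} when $\bar\nu=1/\Delta A$.

The inequality extends to real weights by continuity. By the minimax theorem for finitely many indices, and then by compactness, some $\nu\in[0,\bar\nu]$ satisfies $\alpha_j+\nu\beta_j\ge0$ for all $j$. The least such value is the supremum of $0$ and the numbers $-\alpha_j/\beta_j$ with $\beta_j>0$, which is a predictable process. Truncating it at $\bar\nu$ and setting it to zero after $t_i$, we get $\nu\in\calv$ with
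\begin{equation}\label{opt}
c(\nu)\ge\gamma^i+\nu(Y^i-\eps)\qquad dA\,d\P\text{-a.e. on }(0,t_i].
\end{equation}

\emph{Step 4: identification.}
Formula \eqref{parts} for $Y^i$, together with \eqref{defc}, gives $Y^i_s\ge J_{s,t_i}q_i$. The same formula for $Y^i-\eps$, with the control in \eqref{opt}, gives $Y^i_s-\eps\le J_{s,t_i}q_i$. Thus $Y^{q,t}_s=J_{s,t}q$ for $t\in D'$. Both sides are nondecreasing in $t$, so Lemma \ref{times}(a) extends the equality to all $t\in\T$. \qed

\medskip
To pass from constants to general terminal rewards, we cut time into steps over which a given solution is almost known in advance. The solution may jump at a random time, so the steps must be random. We call stopping times $s=\tau_0\le\dots\le\tau_K=t$ a \emph{planned partition} if they take finitely many values and each $\tau_{k+1}$ is $\calf_{\tau_k}$-measurable. We then write $\E_k=\E[\,\cdot\,|\calf_{\tau_k}]$.

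\begin{Lemma}\label{planned}
Let $\T$ be full, let $s<t$ belong to $\T$, and let $\eps>0$. Let $Y$ be a finite vector of bounded c\`adl\`ag supermartingales on $[s,t]$. There is a planned partition with values in $\T$ such that
$$
\E\sum_k\big(|Y_{\tau_{k+1}}-\E_kY_{\tau_{k+1}}|-\eps\big)^+\le\eps.
$$
\end{Lemma}

\noindent{\bf Proof.}
We use the $\ell^1$ norm on vectors. Write $Y=M-C$ with $C_s=0$, and let $\bar C$ be the sum of the components of $C$. Since $Y$ is bounded, $M$ and $\bar C$ have all moments. Let $\theta_1,\theta_2,\dots$ be the successive times in $(s,t]$ at which $\Delta\bar C>\eps/8$, with $\theta_j=\infty$ when these are exhausted. They are predictable. Let $\theta_{j,l}\uparrow\theta_j$ be announcing sequences with $s\le\theta_{j,l}<\theta_j$.

Fix integers $j_0$ and $l$, a number $\delta>0$, and a finite set $\Pi\subset\T\cap[s,t]$ that contains $s,t$ and has mesh $|\Pi|<\delta$. Starting from $\tau_0=s$, define the next step as follows while $\tau_k<t$.
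\begin{itemize}
\item If, for some $j\le j_0$, $\tau_k$ is the first term of the sequence that is at least $\theta_{j,l}$, take a \emph{long step}, to the first point of $\Pi$ that is at least $(\tau_k+\delta)\wedge t$.
\item Otherwise take a \emph{short step}, to the next point of $\Pi$.
\end{itemize}
This is a planned partition with at most $j_0$ long steps. Let $B$ be the event on which the following hold for $j\le j_0$: the finite $\theta_j$ are more than $4\delta$ apart; each finite $\theta_j$ satisfies $\theta_j-\delta<\theta_{j,l}<\theta_j-|\Pi|$; and $\theta_{j,l}>t$ whenever $\theta_j=\infty$. On $B$, the long steps correspond exactly to the finite $\theta_j$ with $j\le j_0$, and they satisfy
$$
\theta_{j,l}\le\tau_k<\theta_j\le\tau_{k+1}\le\theta_j+2\delta.
$$
For fixed $j_0$, we have $\P(B)\to1$ if we let first $|\Pi|\to0$, then $l\to\infty$, then $\delta\to0$. All limits below are taken in this order.

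For any bounded $\calf_{\tau_k}$-measurable $a$, Jensen's inequality gives
$$
\E_k\big(|Y_{\tau_{k+1}}-\E_kY_{\tau_{k+1}}|-\eps\big)^+
\le2\,\E_k\big(|Y_{\tau_{k+1}}-a|-\eps/2\big)^+.
$$

On a short step take $a=Y_{\tau_k}$, and use
$$
\big(|Y_{\tau_{k+1}}-Y_{\tau_k}|-\eps/2\big)^+
\le(4/\eps)^3|M_{\tau_{k+1}}-M_{\tau_k}|^4
+\big(\bar C_{\tau_{k+1}}-\bar C_{\tau_k}-\eps/4\big)^+.
$$
The expected sum of the first terms tends to zero with $|\Pi|$, by the Burkholder--Davis--Gundy inequality and the continuity of $M$. The sum of the second terms is at most $\bar C_t$. On $B\cap\{\theta_{j_0+1}=\infty\}$ the short steps contain no jump larger than $\eps/8$, so this sum vanishes once $|\Pi|$ is below a positive random threshold. In the limit, the short steps therefore contribute at most $2\E[\bar C_t1_{\theta_{j_0+1}\le t}]$.

On a long step take $a=a_{j,l}=\E[Y_{\theta_j}1_{\theta_j\le t}\,|\,\calf_{\theta_{j,l}}]$, where $j$ is the least index that triggered the step. The long steps contribute at most
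$$
4j_0\|Y\|_\infty\P(B^c)+2\sum_{j\le j_0}\E\Big[1_{\theta_j\le t}\Big(
\sup_{\theta_j\le u\le(\theta_j+2\delta)\wedge t}|Y_u-Y_{\theta_j}|+|Y_{\theta_j}-a_{j,l}|\Big)\Big].
$$
Since $Y$ is predictable, $Y_{\theta_j}1_{\theta_j\le t}$ is $\calf_{\theta_j-}$-measurable, so $a_{j,l}$ converges to it. Since $Y$ is also right-continuous, the whole expression tends to zero. It remains to choose $j_0$ so that $2\E[\bar C_t1_{\theta_{j_0+1}\le t}]<\eps$. \qed

\medskip
Given an evaluation $\cale$ and a planned partition, let $\cale_k$ be the operator equal to $\cale_{u,v}$ on $\{\tau_k=u,\ \tau_{k+1}=v\}$. This event belongs to $\calf_u$, so $\cale_k$ is well defined by locality. It satisfies (E2), which can be rewritten as
\begin{equation}\label{premium}
(\cale_k\zeta-\E_k\zeta)-(\cale_k\zeta'-\E_k\zeta')\le\E_k(\zeta'-\zeta)^+.
\end{equation}
Let $Y=J_{\cdot,t}\xi$ with $\xi$ bounded, and put
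$$
\mu_k=\E_kY_{\tau_{k+1}},\qquad
\rho_k=\E_k\big(|Y_{\tau_{k+1}}-\mu_k|-\eps\big)^+.
$$
We have $Y_{\tau_k}=J_kY_{\tau_{k+1}}$. Comparing $Y_{\tau_{k+1}}$ with $\mu_k\pm\eps$ in \eqref{premium} gives
\begin{equation}\label{sandwich}
J_k(\mu_k+\eps)\le Y_{\tau_k}+\eps+\rho_k,\qquad
J_k(\mu_k-\eps)\ge Y_{\tau_k}-\eps-\rho_k.
\end{equation}

\begin{Lemma}\label{constants}
Let $\cale^n$ be evaluations on a full set $\T$, and let $(A,c)$ be admissible. If $\cale^n_{s,t}q\to J_{s,t}q$ in $L^1$ for all $q\in\Q$ and $s<t$ in $\T$, then $\cale^n\to J$ on $\T$.
\end{Lemma}

\noindent{\bf Proof.}
By contraction we may take $\xi$ bounded. Apply Lemma \ref{planned} to $Y=J_{\cdot,t}\xi$ on $[s,t]$, so that $\E\sum\rho_k\le\eps$. By locality and contraction, the assumed convergence extends from constants to bounded $\calf_u$-measurable arguments of $\cale^n_{u,v}$. Hence
$$
\delta^n_k=\sum_\pm\big|\cale^n_k(\mu_k\pm\eps)-J_k(\mu_k\pm\eps)\big|\to0\quad\text{in }L^1.
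$$
Compare $Y_{\tau_{k+1}}\pm2\eps$ with $\mu_k\pm\eps$ in \eqref{premium} for $\cale^n$, and then use \eqref{sandwich}. For either sign,
$$
\pm\big(\cale^n_k(Y_{\tau_{k+1}}\pm2\eps)-Y_{\tau_k}\big)
\le\pm\big(\cale^n_k(\mu_k\pm\eps)-Y_{\tau_k}\big)+\eps+\rho_k
\le2\eps+2\rho_k+\delta^n_k.
$$
Let $Y^n=\cale^n_{\cdot,t}\xi$ and $d^\pm_k=\big(\pm(Y^n_{\tau_k}-Y_{\tau_k})-2\eps\big)^+$. By (E2),
$$
d^\pm_k\le\E_kd^\pm_{k+1}+2\rho_k+\delta^n_k,\qquad d^\pm_K=0.
$$
Summing over $k$ gives $\limsup_n\E|Y^n_s-Y_s|\le6\eps$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{criterion}.}
For fixed $q$ the variables $R^{h^n}_{s,t}q$ are uniformly bounded, so they converge in $L^1$. Lemmas \ref{construction} and \ref{constants} give the first assertion. For the second, apply Lemma \ref{times} to the sequence $R^{h^1},J,R^{h^2},J,\dots$. It shows that $R^{h^n}_{s,t}q\to J_{s,t}q$ on a full set, and Lemma \ref{constants} concludes. \qed

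\medskip
\noindent{\bf Proof of Theorem \ref{closure}.}
Clearly (ii) implies (i). The axioms are preserved under limits, using contraction for (E1), so (i) implies (iii). Lemmas \ref{construction} and \ref{constants}, applied to the constant sequence $\cale^n=\cale$, show that (iii) implies (iv).

Assume (iv). Fix finitely many test times, finitely many test constants $q$, and $\eps>0$. We shall find a bounded continuous reward $h$ with
\begin{equation}\label{goal}
\E\big|R^h_{s,t}q-J_{s,t}q\big|\le4\eps
\end{equation}
for all test constants and all test times $s<t$. Exhausting a countable dense set of times containing $T$, and all rational constants, we then obtain (ii) from Theorem \ref{criterion}.

\emph{Step 1: a discrete scheme.}
Between consecutive test times, apply Lemma \ref{planned}, with a sufficiently small tolerance, to the vector of all test processes $Y=J_{\cdot,t}q$ defined there. Concatenation gives one planned partition that passes through every test time and satisfies $\E\sum\rho_k\le\eps$ for every test process. Let $u_0<\dots<u_p$ be its possible values.

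For $u<v$, extend $q\mapsto J_{u,v}q$ from $\Q$ to $\R$ by continuity. This gives an $\calf_u$-measurable function $\phi_{u,v}$ that is convex, nondecreasing and $1$-Lipschitz, with $\phi_{u,v}(y)=y$ for $y\ge1$. By locality, $J_{u,v}\mu=\phi_{u,v}(\mu)$ for bounded $\calf_u$-measurable $\mu$. Set $\chi_l=\phi_{u_l,v}$ on the event that the partition steps from $u_l$ to $v>u_l$. If the partition does not visit $u_l$, let $\chi_l$ be the identity. Then $\chi_l$ is $\calf_{u_l}$-measurable.

For a test pair $(q,t)$ define
$$
V_t=q,\qquad V_{u_l}=\chi_l(\E_{u_l}V_{u_{l+1}}),\quad u_l<t.
$$
Then $V\ge q$ and $V_{\tau_k}=J_k(\E_kV_{\tau_{k+1}})$. By \eqref{sandwich} and (E2),
$$
\big(\pm(V_{\tau_k}-Y_{\tau_k})-\eps\big)^+
\le\E_k\big(\pm(V_{\tau_{k+1}}-Y_{\tau_{k+1}})-\eps\big)^++\rho_k.
$$
Hence $\E|V_s-Y_s|\le3\eps$ at every test time $s<t$.

\emph{Step 2: the scheme is a limit of stopping problems.}
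The right derivative of $\chi_l$ is the distribution function of a law on $[-\infty,1]$. If $x_l$ is its quantile function, then
$$
\chi_l(y)=y+\int_y^\infty(1-\chi_l')=\int_0^1\max(y,x_l(v))\,dv.
$$
Let $\Lambda$ bound the absolute values of the test constants, and let $3\delta$ be smaller than every gap $u_{l+1}-u_l$. With $\Phi$ the standard normal distribution function, put
$$
\zeta_l=(-\Lambda)\vee x_l\Big(\Phi\big(\delta^{-1/2}(W^1_{u_l+\delta}-W^1_{u_l})\big)\Big).
$$
Let $h=-\Lambda$ outside the intervals $[u_l+\delta,u_l+3\delta]$. On each such interval, let $h$ rise linearly to $\zeta_l$ at time $u_l+2\delta$ and return linearly to $-\Lambda$. This reward is adapted, bounded and continuous.

Let $V\ge-\Lambda$ be bounded and $\calf_{u_{l+1}}$-measurable, and put
$$
\mu=\E_{u_l}V,\qquad \kappa_\delta=\sup_{u_l\le u\le u_l+3\delta}|\E_uV-\mu|.
$$
The argument of $x_l$ is uniform and independent of $\calf_{u_l}$, so $\E_{u_l}\max(\zeta_l,\mu)=\chi_l(\mu)$. Stopping before $u_l+3\delta$ yields at most $\zeta_l$, and stopping later yields at most $V$. Conversely, one can stop at the peak if $\zeta_l\ge\mu$ and wait until $u_{l+1}$ otherwise. Therefore
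$$
\big|R^h_{u_l,u_{l+1}}V-\chi_l(\mu)\big|\le\E_{u_l}\kappa_\delta,
$$
which tends to zero in $L^1$ as $\delta\to0$. By (E1), contraction and backward induction, $R^h_{s,t}q\to V_s$ in $L^1$. This proves \eqref{goal} for small $\delta$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{drivers}.}
We use three facts from \cite{EKPPQ} about reflected BSDEs whose driver is a given process $f\in\calh^2$.
\begin{itemize}
\item The solution $Y$ is the value of the stopping problem with running reward $f$ (Proposition 2.3).
\item The $L^2$ norms of $\sup|Y|$, $Z$ and $K_T$ are bounded in terms of those of $\xi$, $f$ and $\sup h^+$ (Proposition 3.5).
\item Let $\Psi^n(y,z)$ be the pair $(Y,Z)$ for the obstacle $h^n$ and $f=F(y,z)$. Then $\Psi^n$ is a contraction for the norm $\big(\E\int_0^Te^{\lambda t}(|y|^2+|z|^2)\,dt\big)^{1/2}$. The constant $\lambda$ and the ratio depend only on the Lipschitz constant of $F$ (proof of Theorem 5.2).
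\end{itemize}
Define $\Psi$ in the same way from the minimal solution of \eqref{BSDE}.

\emph{Step 1: given drivers, convergence of $Y$.}
Let $f^n$ be bounded in $\calh^2$ and converge to $f$ in $L^1(dt\,d\P)$. In Steps 1 and 2, let $(Y^n,Z^n,K^n)$ be the reflected solution for $f^n$, and let $(Y,Z)$ come from the minimal solution for $f$. Replacing $f^n$ by $f$ changes $Y^n_s$ by at most $\E_s\int|f^n-f|\,du$.

Take $s=t_0<\dots<t_p=T$ in $\T$ and put $I_i=\int_{t_i}^{t_{i+1}}f\,du$. Modify both the stopping problem and \eqref{Jf} so that $I_i$ is paid at $t_{i+1}$, provided the problem has not ended. Each value changes by at most $\E_s\max_i\int_{t_i}^{t_{i+1}}|f|\,du$, uniformly in $n$. The modified values are
$$
\cale_{t_0,t_1}\Big(I_0+\cale_{t_1,t_2}\big(I_1+\dots+\cale_{t_{p-1},T}(I_{p-1}+\xi)\big)\Big),
$$
with $\cale=R^{h^n}$ and $\cale=J$ respectively. By contraction, the former converges to the latter. Letting the mesh go to zero, we get $Y^n_s\to Y_s$ in $L^1$ for $s\in\T$. Hence also $Y^n\to Y$ in $L^1(dt\,d\P)$.

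\emph{Step 2: convergence of $Z$.}
We use the truncation argument of Boccardo and Murat \cite{BM}. Let $\psi(0)=\psi'(0)=0$ and $\psi''=1_{[-r,r]}$, so that $|\psi'|\le r$. The It\^o--Tanaka formula for $\psi(Y^n-Y^{n'})$ and the uniform bounds give
$$
\E\int_0^T1_{|Y^n_u-Y^{n'}_u|\le r}\,|Z^n_u-Z^{n'}_u|^2\,du\le Cr,
$$
with $C$ independent of $n,n',r$. By Step 1, $Z^n$ is Cauchy in measure. Being bounded in $\calh^2$, it converges in $L^p$, $p<2$, to some $Z'\in\calh^2$. Passing to the limit in the equation at times in $\T$, and using right-continuity, we see that $Y+\int f\,du-\int Z'\,dW$ is nonincreasing. Uniqueness of the Doob--Meyer decomposition gives $Z'=Z$.

\emph{Step 3: the fixed point.}
By Steps 1 and 2, if $(y^n,z^n)$ is bounded in $L^2$ and converges to $(y,z)$ in $L^1$, then $\Psi^n(y^n,z^n)$ is bounded in $L^2$ and converges to $\Psi(y,z)$ in $L^1$. By Fatou's lemma, $\Psi$ is a contraction with the same ratio as the $\Psi^n$. So it has a unique fixed point $(Y,Z)$.

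For each $k$, the $k$-th iterate of $\Psi^n$ from zero converges in $L^1$ to that of $\Psi$. As $k\to\infty$, these iterates approach the respective fixed points geometrically, uniformly in $n$. Hence the fixed points of $\Psi^n$ are bounded in $L^2$ and converge to $(Y,Z)$ in $L^1$. A last application of Steps 1 and 2 gives the stated convergence. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{compact}.}
We first show that, for $s<r<t$ and $q\in\Q$, the sequence $\E_sR^{h^n}_{r,t}q$ is relatively compact in $L^1$.

Partition $C([0,T];\R^m)$ into countably many nonempty Borel sets $B_j$ of diameter at most $\delta$. Choose $w_j\in B_j$ and let $\Omega_j=\{W_{\cdot\wedge r}\in B_j\}$. For $u\ge r$ put
$$
h^{n,j}_u=H^n\big(u,X_u,w_j+W_{\cdot\wedge u}-W_{\cdot\wedge r}\big).
$$
On $\Omega_j$, the values $R^{h^n}_{r,t}q$ and $R^{h^{n,j}}_{r,t}q$ differ by at most $\varpi(\delta)$. They do not change if the rewards are truncated from below at $q$, so we may regard the rewards as bounded.

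The process $h^{n,j}$ is optional for the augmented filtration generated by $X_r$ and the increments of $W$ after $r$. Martingales of this filtration are $\F$-martingales. By Mertens' decomposition \cite{DM}, the Snell envelope in this filtration is thus a strong $\F$-supermartingale, and so equals the Snell envelope in $\F$. Consequently $R^{h^{n,j}}_{r,t}q=v_{n,j}(X_r)$ for a Borel function with $q\le v_{n,j}\le q\vee1$.

Every subsequence has a further subsequence along which all the $v_{n,j}$ converge weakly$^*$ in $L^\infty(\R^d)$. The random measure $\P(\Omega_j\cap\{X_r\in dx\}\,|\,\calf_s)$ is dominated by $P_{s,r}(X_s,dx)$, so it has a density. Therefore $\E_s[1_{\Omega_j}v_{n,j}(X_r)]$ converges almost surely. By dominated convergence, the sum over $j$ converges in $L^1$. This sum is within $\varpi(\delta)$ of $\E_sR^{h^n}_{r,t}q$. Since $\delta$ is arbitrary, relative compactness follows.

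Now pass to a subsequence along which the numbers $\E[R^{h^n}_{s,t}q]$ converge for all $q\in\Q$ and all $s<t$ in a countable dense set containing $T$. Let $\T$ be given by Lemma \ref{times}. By part (b) of that lemma and the compactness just proved, $R^{h^n}_{s,t}q$ is relatively compact in $L^1$ for all $s<t$ in $\T$. A diagonal extraction gives convergence for all rational $q$ on a countable dense subset of $\T$ containing $T$. Theorem \ref{criterion} completes the proof. \qed

\end{document}
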